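# Metric entropy of the feasible set and sharp evaluation complexity bounds for arbitrary-order nonconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have a $\beta$-Hölder continuous $p$-th derivative with constant $L$, and let $\nu=p+\beta$. Cartis, Gould and Toint showed that $O(\epsilon^{-\nu/(\nu-q)})$ evaluations suffice to find an approximate $q$-th-order-necessary minimizer of $f$ on a closed set $\mathcal F$. For $\beta=1$ they proved that their algorithm can be this slow if $\mathcal F$ contains a ray, and they asked about other feasible sets. We reduce their bound, for all $q\le p$ at once, to the order of

$$\min_{m\ge0}\Big\{m+\min[\Delta,Le_m^\nu]\,L^{\frac1{\nu-1}}\epsilon^{-\frac{\nu}{\nu-1}}\Big\},$$

where $\Delta$ bounds the initial gap and $e_m$ is the least radius with which $m$ balls cover $\mathcal F$. Our main result is a matching lower bound on every compact convex set whose covering radii satisfy a doubling condition. It holds for all randomized algorithms, and for optimality radii up to the order that our algorithm delivers. We deduce exactly which convex sets of bounded diameter force the rate $\epsilon^{-\nu/(\nu-1)}$. The unit ball does so if and only if its dimension is at least of order $\log(1/\epsilon)$. In such dimensions we also find the complexity on the simplex, including its logarithmic factors.

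## 1 Introduction

The evaluation complexity of a nonconvex problem is the number of values of the objective function and its derivatives needed to reach an approximate local solution. With a Lipschitz continuous $p$-th derivative, Birgin et al. [2] obtain an $\epsilon$-approximate first-order point in $O(\epsilon^{-(p+1)/p})$ evaluations. The exponent becomes $\nu/(\nu-1)$, with $\nu=p+\beta$, when this derivative is $\beta$-Hölder continuous, even if $\beta$ is unknown and convex constraints are present [5]. Cartis, Gould and Toint [6] extended the theory to every optimality order $q\le p$ and to every closed feasible set that is inexpensive to handle. Their main theorem [6, Theorem 3.4] gives the bound

$$O\big(\epsilon^{-\frac{\nu}{\nu-q}}\big)\tag{1.1}$$

for finding an $(\epsilon,\delta)$-approximate $q$-th-order-necessary minimizer, where the algorithm chooses the optimality radius $\delta$. They later studied a more demanding, "strong" notion of minimizer [7].

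For $\beta=1$, the algorithm of [6] can attain (1.1) on feasible sets containing a ray, and the case of sets without a ray is left open there. Lower bounds valid for all algorithms are known in other settings. Carmon et al. [4] prove that order $\epsilon^{-(p+1)/p}$ is necessary without constraints, in dimension polynomial in $1/\epsilon$. Their chain of orthogonal steps spans a distance of order $\epsilon^{-(p-1)/(2p)}$, so for $p\ge2$ it does not fit in a set of bounded diameter. Hamaguchi, Marumo and Takeda [10] obtain the same order for deterministic methods in the worst case over convex constraints.

In fixed dimension, a bounded feasible set permits faster methods. Vavasis [13] obtained $O(\epsilon^{-2n/(n+2)})$ on the cube $[0,1]^n$ for Lipschitz gradients, and Bubeck and Mikulincer [3] improved this. Ou, Paudice and Wang [11] have now determined most of the optimal exponents for Lipschitz gradients on the cube and on $\mathbb R^n$; see also [16]. Higher smoothness on boxes is studied in [17, 18]. To our knowledge, no earlier result determines the complexity from the geometry of a general feasible set.

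**Contributions.** We show that the relevant geometric quantities are the covering radii $e_m$ of the feasible set. They enter through the expression in the abstract, which we call $U(\epsilon)$.

We first prove that $O(1+U(\epsilon))$ evaluations suffice on any closed set, for all orders $q\le p$ simultaneously and with an explicit optimality radius (Theorem 3.4). This lowers the exponent in (1.1) for every $q\ge2$, and also for $q=1$ on every fixed compact set. The proof is elementary.

We then prove a lower bound for randomized algorithms on any convex set, assuming only that it contains many points at comparable mutual distances (Theorem 4.7). Under a doubling condition on $e_m$, the two bounds agree up to constants that are independent of the dimension (Theorem 5.1). We also characterize, without the doubling condition, the convex sets of bounded diameter that force the rate $\epsilon^{-\nu/(\nu-1)}$ (Corollary 5.2). This addresses the open question of [6] for convex sets, read as a question about all algorithms.

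Two limits of these results should be noted. As in (1.1), the algorithm chooses $\delta$, and we claim no improvement for strong minimizers or for the prescribed value $\delta=1$ when $q\ge2$. Our general lower bound concerns radii up to the order that our algorithm delivers.

The algorithm uses Vavasis's idea of a warm start on a grid [13]. Its norm penalty is in the spirit of Ekeland's principle [9], and an accuracy-dependent penalty within a trust region appears in [8]. Hiding a descent path is a classical device [1, 13, 3], and nested hidden paths are used in [11]. The argument that each evaluation reveals only one more random vector follows [15, 4]. The scaling of our path is suggested by Whitney's example [14]. What is new is a construction that works inside an arbitrary convex set, creates no accessible constrained critical point, and loses only a constant factor over all scales.

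Section 2 states the problem and the algorithm, and Section 3 proves the upper bound. Section 4 constructs the lower bound. Section 5 combines the two and treats balls and simplices. Section 6 lists open questions.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $B(x,r)$ is a closed ball. For a symmetric tensor $S$ of order $j$, $\|S\|=\max_{\|v\|=1}|S[v]^j|$, which equals its norm as a multilinear form. Throughout, $p\ge1$, $\beta\in(0,1]$, $\nu=p+\beta$, $q\in\{1,\dots,p\}$ and $q'=\min[q,\nu-1]$.

## 2 Approximate high-order minimizers and a warm-started algorithm

Let $\mathcal F\subseteq\mathbb R^n$ be closed and nonempty. We minimize over $\mathcal F$ a $p$ times continuously differentiable function $f:\mathbb R^n\to\mathbb R$, starting from $x_0\in\mathcal F$. For some $L,\Delta>0$, we assume that

$$\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^\beta\quad(x,y\in\mathbb R^n),\qquad f(x_0)-\inf_{\mathcal F}f\le\Delta.\tag{2.1}$$

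One *evaluation* returns $f$ and its first $p$ derivatives at one point. As in [6], no other computation is counted. If $T_j(x,s)$ denotes the Taylor polynomial of degree $j$ of $f$ at $x$, Taylor's theorem gives

$$|f(x+s)-T_p(x,s)|\le L\|s\|^\nu,\qquad\|\nabla f(x+s)-\nabla_sT_p(x,s)\|\le L\|s\|^{\nu-1}.\tag{2.2}$$

Following [6], a point $x\in\mathcal F$ is an *$(\epsilon,\delta)$-approximate $q$-th-order-necessary minimizer*, for $\delta\in(0,1]$, if

$$\phi_{f,q}^\delta(x):=f(x)-\min_{x+d\in\mathcal F,\ \|d\|\le\delta}T_q(x,d)\le\epsilon\chi_q(\delta),\qquad\chi_q(\delta):=\sum_{j=1}^q\frac{\delta^j}{j!}.\tag{2.3}$$

Note that $\delta\le\chi_q(\delta)\le2\delta$.

For compact $\mathcal F$ and $m\ge1$, the *covering radius* $e_m=e_m(\mathcal F)$ is the least $h$ such that $m$ balls of radius $h$ centred in $\mathcal F$ cover $\mathcal F$. We put $e_m=\infty$ if $m=0$ or if $\mathcal F$ is unbounded, and define

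$$A(\epsilon)=L^{\frac1{\nu-1}}\epsilon^{-\frac\nu{\nu-1}},\qquad U(\epsilon)=\min_{m\ge0}\big\{m+\min[\Delta,Le_m^\nu]\,A(\epsilon)\big\}.\tag{2.4}$$

> **Algorithm 2.1: warm start and penalized trust region**
>
> **Step 0: Warm start.** The point $x_0$, an accuracy $\epsilon>0$, a radius $r_0>0$ and an integer $m\ge0$ are given. If $e_m<\infty$, perform evaluations at the centres $y_1,\dots,y_m$ of a cover of radius $e_m$. Then find $i$ and $z\in\mathcal F\cap B(y_i,e_m)$ that minimize $T_p(y_i,z-y_i)$, and replace $x_0$ by $z$ if $f(z)<f(x_0)$. In all cases set $k=0$.
>
> **Step 1: Termination.** Return $x_k$ if
> $$T_p(x_k,d)\ge f(x_k)-\tfrac\epsilon2\|d\|\quad\text{whenever }x_k+d\in\mathcal F\text{ and }\|d\|\le r_k.\tag{2.5}$$
>
> **Step 2: Step.** Let $s_k$ be a global minimizer of $T_p(x_k,s)+\frac\epsilon4\|s\|$ subject to $x_k+s\in\mathcal F$ and $\|s\|\le r_k$.
>
> **Step 3: Update.** The iteration is *successful* if
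> $$f(x_k)-f(x_k+s_k)\ge\tfrac12\big[f(x_k)-T_p(x_k,s_k)\big].$$
> In that case set $x_{k+1}=x_k+s_k$ and $r_{k+1}=r_k$. Otherwise set $x_{k+1}=x_k$ and $r_{k+1}=r_k/2$. Increase $k$ by one and go to Step 1.

Like the method of [6], this algorithm is conceptual, because its subproblems are global optimization problems. Unlike that method, it does not need to know $\beta$. The next lemma justifies its termination test.

**Lemma 2.1.** *Suppose that (2.5) holds, and let $\Gamma_q=\sum_{j=q+1}^p\|\nabla^jf(x_k)\|/j!$. Then $x_k$ satisfies (2.3) for every $q$ and every $\delta>0$ such that*

$$\delta\le\min[1,r_k]\quad\text{and}\quad\Gamma_q\delta^q\le\epsilon/2.\tag{2.6}$$

**Proof.** If $x_k+d\in\mathcal F$ and $\|d\|\le\delta$, then $T_q(x_k,d)\ge T_p(x_k,d)-\Gamma_q\delta^{q+1}\ge f(x_k)-\epsilon\delta$. ∎

We will see that $r_k$ stays at least of order $\epsilon^{1/(\nu-1)}$. For bounded derivatives, (2.6) therefore allows radii of order $\epsilon^{1/q'}$. We accordingly define, for a length $h>0$,

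$$\bar\delta_q(h)=\min\Big[1,\ h\Big(\frac{\epsilon}{Lh^{\nu-1}}\Big)^{1/q'}\Big],\tag{2.7}$$

which is nonincreasing in $h$.

In lower bounds, an *algorithm* knows $\mathcal F$, $x_0$ and all parameters. It may be randomized, may evaluate anywhere in $\mathbb R^n$, and may return any point of $\mathcal F$. Let $\mathcal F$ be compact with diameter $D>0$. The *minimax complexity* $\mathcal N_q(\epsilon)$ is the least $N$ for which some algorithm using at most $N$ evaluations has the following property: for every $(f,x_0)$ obeying (2.1), with probability at least $1/2$, its output satisfies (2.3) for some $\delta\in(0,\bar\delta_q(D)]$.

## 3 An upper bound that depends on the feasible set

Put $r_*=\min[r_0,(\epsilon/(8L))^{1/(\nu-1)}]$, so that $Lr_*^{\nu-1}\le\epsilon/8$. We first bound the gap that remains after the warm start.

**Lemma 3.1.** *After Step 0, $f(x_0)-\inf_{\mathcal F}f\le2\min[\Delta,Le_m^\nu]$.*

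**Proof.** Only the case $e_m<\infty$ needs an argument. Any $x\in\mathcal F$ lies in some $B(y_j,e_m)$. By (2.2) and the choice of $(i,z)$,

$$f(z)\le T_p(y_i,z-y_i)+Le_m^\nu\le T_p(y_j,x-y_j)+Le_m^\nu\le f(x)+2Le_m^\nu.\qquad∎$$

If iteration $k$ does not terminate, let $d_k$ be a vector that violates (2.5). Comparing $s_k$ with $d_k$ in Step 2 gives

$$f(x_k)-T_p(x_k,s_k)>\tfrac\epsilon4\big(\|s_k\|+\|d_k\|\big).\tag{3.1}$$

**Lemma 3.2.** *We have $r_k\ge r_*/2$ for all $k$, and at most $1+\log_2(r_0/r_*)$ iterations are unsuccessful.*

**Proof.** If $r_k\le r_*$, then $|f(x_k+s_k)-T_p(x_k,s_k)|\le\frac\epsilon8\|s_k\|$ by (2.2), so the iteration is successful by (3.1). The radius is thus halved only when it exceeds $r_*$. ∎

A single successful iteration may achieve little, but two in succession cannot.

**Lemma 3.3.** *Let $j<k$ be successful iterations with no successful iteration between them. Then $f(x_j)-f(x_{k+1})\ge\epsilon r_*/16$.*

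**Proof.** By (3.1), this decrease is at least $\frac\epsilon8(\|s_j\|+\|d_k\|)$. It therefore suffices to rule out $\|s_j\|+\|d_k\|\le r_*/2$.

Suppose this inequality holds. Since $x_k=x_j+s_j$, the step $s_j+d_k$ is admissible at iteration $j$. Hence

$$T_p(x_j,s_j+d_k)-T_p(x_j,s_j)\ge-\tfrac\epsilon4\|d_k\|.$$

By (2.2), the function $s\mapsto f(x_j+s)-T_p(x_j,s)$ is $\frac\epsilon8$-Lipschitz on $B(0,r_*)$. It follows that $f(x_k+d_k)\ge f(x_k)-\frac{3\epsilon}8\|d_k\|$. Applying (2.2) at $x_k$ now gives $T_p(x_k,d_k)\ge f(x_k)-\frac\epsilon2\|d_k\|$, which contradicts the choice of $d_k$. ∎

**Theorem 3.4.** *Let $\mathcal F$ be any nonempty closed set and assume (2.1). Algorithm 2.1 terminates after at most*

$$m+4+\log_2\frac{r_0}{r_*}+\frac{64\min[\Delta,Le_m^\nu]}{\epsilon\,r_*}\tag{3.2}$$

*evaluations. Its output satisfies (2.3) for all $q\le p$ and all $\delta$ obeying (2.6), where $r_k\ge r_*/2$. With $r_0=(\epsilon/(8L))^{1/(\nu-1)}$ and the best $m$, the number of evaluations is at most $4+64\cdot8^{1/(\nu-1)}U(\epsilon)$.*

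**Proof.** Group the successful iterations in consecutive pairs. By Lemmas 3.1 and 3.3, there are at most $1+64\min[\Delta,Le_m^\nu]/(\epsilon r_*)$ such iterations. Lemma 3.2 bounds the number of unsuccessful ones. Each iteration costs one evaluation, and Step 0 costs at most $m+2$. Lemma 2.1 gives the property of the output. ∎

The choice $m=0$, $r_0=1$ requires no problem constants and already replaces (1.1) by $O(\epsilon^{-\nu/(\nu-1)})$. On a fixed compact subset of $\mathbb R^n$ we have $e_m=O(m^{-1/n})$, so that

$$U(\epsilon)=O\big(\epsilon^{-\frac\nu{\nu-1}\cdot\frac n{n+\nu}}\big).\tag{3.3}$$

For $\nu=2$ this is the exponent of [13].

## 4 A lower bound for all algorithms on convex feasible sets

Fix $\theta\in(0,1]$, $h>0$ and an integer $N\ge1$. In this section $\mathcal F$ is closed and convex, and it contains a set $Z$ of $M$ points with

$$\theta h\le\|z-z'\|\le h\qquad(z,z'\in Z,\ z\ne z').\tag{4.1}$$

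We build a random path of more than $N$ edges in $\operatorname{conv}Z$, surround each edge by a thin cell, and lower a function successively on these cells. Away from the end of the path, the function will always decrease in the direction of some vertex. By convexity that direction is feasible, whatever the shape of $\mathcal F$.

Let $\eta=1/100$ and $\alpha=(\theta/2000)^2$. Let $b\ge3$ be the least integer such that $(b-1)^{-1/\nu}\le\alpha/36$, and put

$$\lambda=(b-1)^{-1/\nu},\qquad\mu=\frac{\alpha^2\lambda}{12},\qquad\ell_0=\frac{(\theta/4)^b}{b+1}\,h.\tag{4.2}$$

The letters $c$ and $C$ denote positive constants that depend only on $p$, $\beta$ and $\theta$. We assume that $M>(1+4/\theta)^b$.

### 4.1 A random self-similar path

The following lemma is proved in the appendix.

**Lemma 4.1.** *There are a point $a_0\in\operatorname{conv}Z$ and orthonormal vectors $v_1,\dots,v_b$ such that $a_0+\ell_0v_i\in\operatorname{conv}Z$ for all $i$.*

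Let $K$ be the least integer with $(b-1)^K\ge N+2$. Consider the ordered rooted tree in which a node is a leaf if it has depth $K$ or is a last child, while every other node $s$ has $b$ children $s(1),\dots,s(b)$. Number the nodes $0,\dots,J$ in depth-first preorder, so that $0$ is the root and $J$ is its last child. A node $t$ of depth $k$ has *scale* $\ell_t=\lambda^k\ell_0$, and the finest scale is $\ell_*=\lambda^K\ell_0$.

A node has at most $b(b-1)^{j-1}\le2\lambda^{-\nu j}$ descendants $j$ levels below it. Since $\nu>1$, summing geometric series gives

$$N+2\le J\le CN,\qquad\ell_*\ge chN^{-1/\nu},\qquad\sum_{t\text{ below }s}\ell_t\le C\ell_s^\nu\ell_*^{1-\nu}.\tag{4.3}$$

We assign to each node $t$ a direction $u_t\in\{v_1,\dots,v_b\}$, starting with $u_0=v_b$. For a non-leaf $s$, fix an ordering $w_{s,1},\dots,w_{s,b}$ of $v_1,\dots,v_b$ with $w_{s,b}=u_s$, and set $u_{s(i)}=w_{s,i}$. A last child thus inherits the direction of its parent. With $w_{s,0}=y_{s,0}=0$, define

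$$y_{s,i}=w_{s,i}+2w_{s,i-1},\qquad a_{s(i)}=a_s+\lambda\ell_s\big(y_{s,i}+\eta\zeta_{s(i)}\big)\qquad(1\le i\le b),\tag{4.4}$$

where $\zeta_1,\dots,\zeta_J$ are independent and uniform on $(Z-a_0)/h$. These vectors have norm at most one and are the only random ingredients.

Each $a_t-a_0$ is a nonnegative combination of the vectors $\ell_0v_i$ and $\ell_0\zeta_k$, with total weight at most $(3+\eta)\lambda/(1-\lambda)<1$. Hence every *vertex* $a_t$ lies in $\operatorname{conv}Z$. We also use the local coordinates

$$\xi_{s,j}(x)=w_{s,j}^T(x-a_s)/(\lambda\ell_s).$$

Let $t=s(i)$. If $i=1$, then $t-1=s$. If $i\ge2$, then $t-1$ is $s(i-1)$ when that node is a leaf, and is the last child of $s(i-1)$ otherwise. Let $\mathcal P_t$ be the tree path from $s$ to $t-1$, including both ends. It has at most three nodes, with scales in $[\lambda\ell_t,\ell_t/\lambda]$. In all three cases, (4.4) and $3\lambda\le\eta$ give

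$$\|a_t-a_s-\ell_ty_{s,i}\|\le\eta\ell_t,\qquad\|a_{t-1}-a_s-\ell_ty_{s,i-1}\|\le2\eta\ell_t.\tag{4.5}$$

The difference $y_{s,i}-y_{s,i-1}$ equals $w_{s,1}$ if $i=1$, and $w_{s,i}+w_{s,i-1}-2w_{s,i-2}$ if $i\ge2$. In the latter case $u_{t-1}=w_{s,i-1}$. The edge $d_t=a_t-a_{t-1}$ therefore satisfies

$$0.97\ell_t\le\|d_t\|\le2.48\ell_t,\qquad w_{s,j}^Td_t\le0.03\ell_t\ \ (j>i),\qquad u_{t-1}^Td_t\ge\tfrac13\|d_t\|\ \ (i\ge2).\tag{4.6}$$

Finally, let $k\in\mathcal P_t\setminus\{t-1\}$, and let $k(j)$ be the next node on $\mathcal P_t$. Then $i\ge2$, and $(k,j)$ is either $(s,i-1)$ or $(s(i-1),b)$. By (4.4) and (4.5),

$$w_{k,j}=u_{t-1},\qquad\xi_{k,j}(a_{t-1})\ge0.98,\qquad\xi_{k,j'}(a_{t-1})\le0.02\ \ (j'>j).\tag{4.7}$$

We now define the cells. For $t\ge1$, let

$$\omega_t(x)=\frac{(1-\alpha)\|x-a_{t-1}\|+\|x-a_t\|-\|d_t\|}{\mu\ell_t},\qquad\mathcal C_t=\{x:\omega_t(x)\le4\}.$$

Put $\mathcal C_0=\mathbb R^n$, and $\mathcal B_t=B(a_t,\alpha\ell_t/3)$ for $t\ge0$. The function $\omega_t$ is convex and $2/(\mu\ell_t)$-Lipschitz. Moreover $\omega_t(a_{t-1})=0$ and $\omega_t(a_t)=-\alpha\|d_t\|/(\mu\ell_t)$. Consequently

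$$\omega_t\le0\ \text{ on }\mathcal B_t,\qquad\omega_t\le1\ \text{ on }B(a_{t-1},\mu\ell_t/2)\cup B(a_t,\mu\ell_t/2).\tag{4.8}$$

**Lemma 4.2.** *Let $t=s(i)$, $x\in\mathcal C_t$ and $\rho=\|x-a_{t-1}\|$.*

*(i) We have $\rho\le3\ell_t$, and at least one of the following holds:*

$$\textit{(tip)}\quad\rho\le\frac{\alpha\lambda\ell_t}3,\qquad\qquad\textit{(cone)}\quad\rho>0\ \text{ and }\ \Big\|\frac{x-a_{t-1}}\rho-\frac{d_t}{\|d_t\|}\Big\|\le2\sqrt\alpha.$$

*In the tip case, $x\in\mathcal B_{t-1}$. In the cone case with $i\ge2$, $u_{t-1}^T(x-a_{t-1})\ge\rho/4$.*

*(ii) We have $\mathcal C_t\subseteq B(a_s,6\ell_t)\subseteq\operatorname{int}\mathcal B_s\subseteq\mathcal C_s$.*

*(iii) If $s<t'<t$ and $t'\notin\mathcal P_t$, then $x\notin\mathcal C_{t'}$.*

**Proof.** (i) From $\|x-a_t\|\ge\rho-\|d_t\|$ we get $(2-\alpha)\rho\le2\|d_t\|+4\mu\ell_t$, so $\rho\le3\ell_t$. Let $\hat d=d_t/\|d_t\|$. From $\|x-a_t\|\ge\|d_t\|-\hat d^T(x-a_{t-1})$ we get

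$$\hat d^T(x-a_{t-1})\ge(1-\alpha)\rho-4\mu\ell_t.$$

If $\rho>\alpha\lambda\ell_t/3=4\mu\ell_t/\alpha$, the right-hand side is at least $(1-2\alpha)\rho$, which gives the cone case. The last two claims follow from $\lambda\ell_t\le\ell_{t-1}$ and from (4.6).

(ii) By (4.5), $\|a_{t-1}-a_s\|\le3\ell_t$. Thus $\|x-a_s\|\le6\lambda\ell_s\le\alpha\ell_s/6$. The last inclusion follows from (4.8).

(iii) We first note that

$$\xi_{s,j}\le\tfrac13\ \text{ on }\mathcal C_{s(i)}\quad\text{for every non-leaf }s\text{ and all }j>i.\tag{4.9}$$

Indeed, $\xi_{s,j}(a_{t-1})\le0.02$ by (4.5), while (4.6) gives $w_{s,j}^T(x-a_{t-1})\le0.1\ell_t$ in both cases of (i).

By the preorder numbering, $t'$ lies in the subtree rooted at some $k(j')$, where $(k,j)$ is as in (4.7) and $j'<j$. By (ii) and (4.9), $\xi_{k,j}\le1/3$ on $\mathcal C_{t'}$. On the other hand, (i) gives $u_{t-1}^T(x-a_{t-1})\ge-\alpha\lambda\ell_t/3$. Since $\ell_k\ge\ell_t$, (4.7) implies $\xi_{k,j}(x)\ge0.98-\alpha/3>1/3$. ∎

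### 4.2 A smooth function built on the path

Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$. Define

$$G_t(x)=\sqrt{\ell_t^2+\|x-a_t\|^2}+\frac{\lambda\ell_t}3\sum_{j=1}^b10^j\psi\big(3\xi_{t,j}(x)\big)+10^{b+1}\ell_t\,\psi\big(\omega_t(x)\big).\tag{4.10}$$

The second term is omitted if $t$ is a leaf, and the third if $t=0$. All terms are convex and nonnegative, and the last two vanish at $a_t$. For $t\ge1$, let

$$W_t(x)=\psi'\big(\omega_t(x)-2\big)\in[0,1].$$

This weight vanishes where $\omega_t\le3$ and equals one outside $\mathcal C_t$. The next estimates are also proved in the appendix.

**Lemma 4.3.** *The functions $G_t$ and $W_t$ are $C^\infty$. For $1\le j\le p+1$, they satisfy $\|\nabla^jG_t\|\le C\ell_t^{1-j}$ and $\|\nabla^jW_t\|\le C\ell_t^{-j}$ on $\mathbb R^n$.*

Since $G_t(a_t)=\ell_t$ and $\mathcal C_t\subseteq B(a_t,6\ell_t)$ for $t\ge1$, there is a constant $\Lambda$, depending only on $p,\beta,\theta$, such that $G_t\le\Lambda\ell_t$ on $\mathcal C_t$. Put $\tau_t=\Lambda\sum_{k=1}^t\ell_k$ and $g_t=G_t-\tau_t$, and define

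$$H_0=g_0,\qquad H_t=W_tH_{t-1}+(1-W_t)g_t\quad(1\le t\le J),\qquad H=H_J.\tag{4.11}$$

The function $H_t$ depends only on $\zeta_1,\dots,\zeta_t$. By induction $H_t\ge-\tau_t$, and hence

$$g_t\le-\tau_{t-1}\le H_{t-1}\ \text{ on }\mathcal C_t,\qquad-\tau_J\le H\le G_0\ \text{ on }\mathbb R^n.\tag{4.12}$$

Only a few steps of (4.11) matter near a given point $x$. Let $t$ be the largest index with $x\in\mathcal C_t$. As the cells are closed, $H=H_t$ near $x$. If $t$ has a parent $s$, then $H_s=g_s$ near $x$ by Lemma 4.2(ii) and (4.8). By Lemma 4.2(iii), $H$ is then obtained near $x$ by starting from $g_s$ and applying (4.11) only for the indices in $(\mathcal P_t\cup\{t\})\setminus\{s\}$. We call this the *local form* of $H$.

**Lemma 4.4.** *There is $c_1>0$, depending only on $p,\beta,\theta$, such that $f=c_1L\ell_*^{\nu-1}H$ satisfies the Hölder condition in (2.1), together with*

$$f(a_0)-\inf_{\mathbb R^n}f\le Lh^\nu,\qquad\|\nabla^jf(x)\|\le Lh^{\nu-j}\quad(x\in\mathbb R^n,\ 1\le j\le p).\tag{4.13}$$

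**Proof.** With $x$ and $t$ as above, we claim that

$$\ell_*^{\nu-1}\|\nabla^jH(x)\|\le C\ell_t^{\nu-j}\qquad(1\le j\le p+1).\tag{4.14}$$

For $t=0$ this follows from Lemma 4.3 and $\ell_*\le\ell_0$. For $t\ge1$, the local form writes $H+\tau_s$ as a sum of at most four terms. Each is a product of one function $g_k+\tau_s$ and at most three factors $W_{k'}$ or $1-W_{k'}$, with $k,k'\in\mathcal P_t\cup\{t\}$. All these nodes have scales in $[\lambda\ell_t,\ell_t/\lambda]$, and both $x$ and $a_k$ lie in $B(a_s,6\ell_t)$. By (4.3),

$$|g_k(x)+\tau_s|\le C\ell_t+(\tau_t-\tau_s)\le C\ell_t^\nu\ell_*^{1-\nu}.$$

Lemma 4.3, the inequality $\ell_*\le\ell_t$ and Leibniz's rule now give (4.14).

Fix $x$ and unit vectors $d,v$, and let $\varphi(r)=\ell_*^{\nu-1}\nabla^pH(x+rd)[v]^p$. At each $r$, (4.14) gives $|\varphi|\le C\ell^\beta$ and $|\varphi'|\le C\ell^{\beta-1}$ with the same scale $\ell$. Thus $|\varphi|^{1/\beta-1}|\varphi'|\le C$, so $\operatorname{sgn}(\varphi)|\varphi|^{1/\beta}$ is $C$-Lipschitz. The map $r\mapsto\operatorname{sgn}(r)|r|^\beta$ is $\beta$-Hölder with constant 2, so $\varphi$ is $\beta$-Hölder with constant $C$. As $x,d,v$ are arbitrary, the same holds for $\ell_*^{\nu-1}\nabla^pH$.

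Finally, (4.12) and (4.3) give $H(a_0)-\inf H\le\ell_0+\tau_J\le C\ell_0^\nu\ell_*^{1-\nu}$. Since $\ell_t\le\ell_0\le h$, all the claims hold for $c_1$ small enough. ∎

The next lemma is the central property of the construction.

**Lemma 4.5.** *Let $c_2=\mu\lambda/4$. For each $x\in\mathbb R^n$ with $\|x-a_J\|\ge\alpha\ell_J/6$, there is a vertex $a\ne x$ such that*

$$\nabla H(x)^T(x-a)\ge c_2\|x-a\|.$$

**Proof.** The last two terms of $G_k$ are convex and minimal at $a_k$. Differentiating the first term therefore shows that

$$\nabla G_k(x)^T(x-a_k)\ge c_2\|x-a_k\|\qquad\text{if }\|x-a_k\|\ge\mu\lambda\ell_k/2.\tag{4.15}$$

Let $t$ be the largest index with $x\in\mathcal C_t$.

*Case 1: $t=0$ or $\omega_t(x)\le3$.* Here $\nabla H(x)=\nabla G_t(x)$. If $t<J$, then $x\notin\mathcal C_{t+1}$, so (4.8) gives $\|x-a_t\|\ge\mu\ell_{t+1}/2\ge\mu\lambda\ell_t/2$. If $t=J$, the bound $\|x-a_t\|\ge\mu\lambda\ell_t/2$ follows from the hypothesis. By (4.15) we may take $a=a_t$.

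*Case 2: $t=s(i)$ and $3<\omega_t(x)\le4$.* We take $a=a_{t-1}$. Write $\rho=\|x-a\|$ and $\partial F=\nabla F(x)^T(x-a)/\rho$ for a function $F$. By (4.8), $\rho\ge\mu\ell_t/2\ge\mu\lambda\ell_{t-1}/2$. Hence $\partial g_{t-1}\ge c_2$ by (4.15).

Next consider $g_t$. Convexity gives $\partial\omega_t\ge(\omega_t(x)-\omega_t(a))/\rho\ge1/\ell_t$, and $\psi'(\omega_t(x))=1$. The first two terms of $G_t$ together have a gradient of norm at most $\sum_{j=0}^b10^j\le10^{b+1}/9$. Thus

$$\partial g_t\ge10^{b+1}-10^{b+1}/9\ge1.$$

Now let $k\in(\mathcal P_t\cup\{t\})\setminus\{s\}$. By (4.11),

$$\partial H_k=W_k\,\partial H_{k-1}+(1-W_k)\,\partial g_k+(H_{k-1}-g_k)\,\partial W_k,$$

with all functions evaluated at $x$. We have $\omega_k(a)\le0$, since either $k=t$ or $a\in\mathcal B_k$. If $\partial W_k\ne0$, then $3<\omega_k(x)<4$. In that event $\partial\omega_k>0$ by convexity, so $\partial W_k>0$, while $H_{k-1}\ge g_k$ by (4.12). The last term is therefore nonnegative, and

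$$\partial H_k\ge\min[\partial H_{k-1},\partial g_k].\tag{4.16}$$

In the tip case, $x\in\mathcal B_{t-1}$ and $H_{t-1}=g_{t-1}$ near $x$. Then (4.16) with $k=t$ gives $\partial H\ge c_2$.

In the cone case, take $k\in\mathcal P_t\setminus\{t-1\}$ and $j$ as in (4.7). The third term of $G_k$ vanishes near $a\in\mathcal B_k$. In the second term, (4.7) shows that $\psi'(3\xi_{k,j}(a))=1$ and $\psi'(3\xi_{k,j'}(a))=0$ for $j'>j$. Hence

$$\|\nabla G_k(a)-10^ju_{t-1}\|\le\sum_{j'=0}^{j-1}10^{j'}\le10^j/9.$$

The convexity of $G_k$ and Lemma 4.2(i) give

$$\partial g_k\ge\nabla G_k(a)^T(x-a)/\rho\ge10^j\big(\tfrac14-\tfrac19\big)\ge1.$$

So $\partial g_k\ge c_2$ for every $k\in\mathcal P_t\cup\{t\}$. The local form and (4.16) yield $\partial H\ge c_2$. ∎

### 4.3 Slow convergence of every algorithm

It remains to show that an algorithm is unlikely to hit a cell ahead of its turn.

**Lemma 4.6.** *Let $2\le t\le J$, and let the point $x$ be a function of $\zeta_1,\dots,\zeta_{t-2}$. Then $\Pr(x\in\mathcal C_t)\le4/(\theta M)$.*

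**Proof.** We bound the two cases of Lemma 4.2(i) separately. Given $\zeta_1,\dots,\zeta_{t-2}$, the vertex $a_{t-1}$ is uniform on $M$ points that are at least $\eta\theta\ell_{t-1}$ apart. At most one of them is within $\alpha\ell_{t-1}/3$ of $x$. The tip case thus has probability at most $1/M$.

Given $\zeta_1,\dots,\zeta_{t-1}$, the vertex $a_t$ is uniform on $M$ points with mutual distances in $[\eta\theta\ell_t,\eta\ell_t]$. In the cone case, $a_t$ lies within $5\sqrt\alpha\,\ell_t=\eta\theta\ell_t/4$ of the line through $a_{t-1}$ and $x$. The projections of such points on this line are at least $\eta\theta\ell_t/2$ apart and lie in an interval of length $\eta\ell_t$. There are at most $1+2/\theta$ of them. The total probability is at most $(2+2/\theta)/M$. ∎

**Theorem 4.7.** *For each $\theta\in(0,1]$ there is $\kappa_\theta\ge1$, depending only on $p,\beta,\theta$, with the following property. Let $\mathcal F\subseteq\mathbb R^n$ be closed and convex, and contain $M$ points satisfying (4.1). Let the integer $N\ge1$ satisfy*

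$$\kappa_\theta N^2\le M\qquad\text{and}\qquad\kappa_\theta N\le Lh^\nu A(\epsilon).\tag{4.17}$$

*Then, for every algorithm using at most $N$ evaluations, there are $x_0\in\mathcal F$ and a $C^\infty$ function $f$, bounded below and satisfying (2.1) with $\Delta=Lh^\nu$, such that with probability at least $3/4$ the output $x$ obeys*

$$\phi_{f,q}^\delta(x)>\epsilon\chi_q(\delta)\qquad\text{for all }q\le p\text{ and all }\delta\in(0,\bar\delta_q(h)].\tag{4.18}$$

**Proof.** We take $\kappa_\theta>(1+4/\theta)^b$, so that the construction applies, and enlarge it below. Let $x_0=a_0$, and let $f$ be the random function of Lemma 4.4.

*The output misses the last cell.* Fix the random seed of the algorithm. We may assume that it makes exactly $N$ evaluations, and we extend its rules arbitrarily to all sequences of answers. Consider a simulated run whose $k$-th evaluation, at a point $z_k$, is answered using $c_1L\ell_*^{\nu-1}H_k$. Let $z_{N+1}$ be its output.

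By induction, $z_k$ depends only on $\zeta_1,\dots,\zeta_{k-1}$. By Lemma 4.6, the event

$$z_k\notin\mathcal C_t\qquad\text{for all }k\le N+1\text{ and all }t\text{ with }k<t\le J$$

fails with probability at most $4(N+1)J/(\theta M)\le C/\kappa_\theta$. This is at most $1/4$ for large $\kappa_\theta$. On this event $H=H_k$ near each $z_k$, so the simulated run is the true run on $f$. Since $J\ge N+2$, its output lies outside $\mathcal C_J$. Averaging over the seed, one of the finitely many realizations of $f$ gives an output $x\notin\mathcal C_J$ with probability at least $3/4$.

*Every $x\in\mathcal F\setminus\mathcal C_J$ satisfies (4.18).* Put $\gamma=c_1c_2L\ell_*^{\nu-1}$. The second condition in (4.17) is equivalent to $\epsilon\le Lh^{\nu-1}(\kappa_\theta N)^{-(\nu-1)/\nu}$. By (4.3), (2.7) and $\ell_J=\lambda\ell_0\ge ch$, a large $\kappa_\theta$ ensures that

$$\gamma>6\epsilon\qquad\text{and}\qquad\bar\delta_q(h)\le\alpha\ell_J/6\quad(1\le q\le p).$$

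Let $0<\delta\le\bar\delta_q(h)$, and let $z$ minimize $f(z)+\frac\gamma2\|z-x\|$ over $\mathcal F\cap B(x,\delta)$. Since $x\notin\mathcal B_J$, we have $\|z-a_J\|\ge\alpha\ell_J/6$. By Lemma 4.5, $f$ has slope at most $-\gamma$ at $z$ in the direction of some vertex, and this direction is feasible. If $\|z-x\|<\delta$, a short move in this direction would contradict the minimality of $z$. Hence $\|z-x\|=\delta$ and $f(z)\le f(x)-\gamma\delta/2$.

If $q<p$ we use (4.13) with $j=q+1$, and if $q=p$ we use (2.2). In both cases,

$$|f(z)-T_q(x,z-x)|\le Lh^{\nu-1-q'}\delta^{q'+1}\le\epsilon\delta.$$

Therefore $\phi_{f,q}^\delta(x)\ge(\gamma/2-\epsilon)\delta>2\epsilon\delta\ge\epsilon\chi_q(\delta)$. ∎

The proof gives three further facts.

1. The simulated and true functions agree near each evaluation point. The bound thus persists if an evaluation returns derivatives of all orders.
2. By Lemma 4.5, the distance from $-\nabla f(x)$ to the normal cone of $\mathcal F$ at $x$ is at least $\gamma$. The bound therefore also applies to the usual $\epsilon$-KKT points.
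3. Suppose that $\mathcal F=B(0,1)$ and $Z\subseteq B(0,1/2)$. The ray from $x$ through any vertex remains feasible for a length of at least $1/2$, so $\phi_{f,1}^\delta(x)\ge\gamma\delta/2$ for every $\delta\in(0,1]$. For $q=1$ on the ball, no restriction on the radius is needed.

## 5 Matching bounds, with applications to balls and simplices

**Theorem 5.1.** *Let $\mathcal F$ be compact and convex with diameter $D>0$, let $\theta\in(0,1]$, and let $m=\lfloor U(\epsilon)/2\rfloor$. Suppose that*

$$e_{m^3}\ge\theta e_m.\tag{5.1}$$

*Then, for every $q\le p$,*

$$c_\theta\,U(\epsilon)-1\ \le\ \mathcal N_q(\epsilon)\ \le\ 64\cdot8^{\frac1{\nu-1}}\,U(\epsilon)+4,$$

*where $c_\theta>0$ depends only on $p$, $\beta$ and $\theta$.*

**Proof.** The upper bound follows from Theorem 3.4, because (2.6) holds for all small $\delta$.

For the lower bound, put $\kappa=\kappa_{\theta/2}$ and $c_\theta=1/(4\kappa)$. The claim is trivial if $m=0$, so let $m\ge1$. By (2.4),

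$$\min[\Delta,Le_m^\nu]\,A(\epsilon)\ge U(\epsilon)-m\ge m.$$

Hence $h=\min[e_m,(\Delta/L)^{1/\nu}]$ satisfies $Lh^\nu A(\epsilon)\ge m$, $Lh^\nu\le\Delta$ and $0<h\le D$.

By repeatedly selecting a feasible point farthest from those already selected, we obtain $m^3$ points that are at least $e_{m^3}$ apart. Some ball of radius $e_m$ contains $m^2$ of them, and their mutual distances lie in $[\theta e_m,2e_m]$. Contract these points towards one of them by the factor $h/(2e_m)$. The resulting points are feasible, with mutual distances in $[\theta h/2,h]$.

If $N=\lfloor m/\kappa\rfloor\ge1$, Theorem 4.7 applies. Since $\bar\delta_q(D)\le\bar\delta_q(h)$, it gives $\mathcal N_q(\epsilon)>N$. In all cases $\mathcal N_q(\epsilon)\ge m/\kappa-1$, and $m\ge U(\epsilon)/4$. ∎

Condition (5.1) says that tripling the number of bits used to describe a feasible point improves the precision by at most a constant factor. It cannot simply be dropped. On a cube of fixed dimension with $\nu=2$, the methods of [3, 11] need $o(U(\epsilon))$ evaluations.

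In the two corollaries below, $p,\beta,q,L,\Delta$ are fixed and $\epsilon\to0$. The feasible set and its dimension may vary with $\epsilon$.

**Corollary 5.2.** *Let $\mathcal F_\epsilon$ be compact convex sets with diameters in $(0,D_0]$. Then*

$$\mathcal N_q(\epsilon)=\Theta\big(\epsilon^{-\frac\nu{\nu-1}}\big)\qquad\text{if and only if}\qquad\liminf_{\epsilon\to0}\,e_{\lceil1/\epsilon\rceil}(\mathcal F_\epsilon)>0.$$

**Proof.** If the lower limit is zero, the choice $m=\lceil1/\epsilon\rceil$ in (2.4) gives $U(\epsilon)=o(\epsilon^{-\nu/(\nu-1)})$ along a sequence, and Theorem 3.4 applies.

Otherwise there is $\theta\in(0,1]$ such that, for small $\epsilon$, the set $\mathcal F_\epsilon$ contains a set $Z$ of at least $1/\epsilon$ points that are at least $\theta D_0$ apart. The $|Z|^2$ feasible points

$$(1-\theta/4)z+(\theta/4)z'\qquad(z,z'\in Z)$$

are at least $\theta^2D_0/4$ apart. This is immediate for two points with the same $z$. For different $z$, the distance is at least $\frac34\theta D_0-\frac14\theta D_0$.

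Repeating this step a number of times that depends only on $\nu$ gives at least $\epsilon^{-2\nu/(\nu-1)}$ points with mutual distances in $[\theta'D_0,D_0]$, for a constant $\theta'>0$. Contract them by the factor $h/D_0$, where $h=\min[\theta D_0,(\Delta/L)^{1/\nu}]$. This $h$ is at most the diameter of $\mathcal F_\epsilon$. Theorem 4.7 now applies with $N$ of order $\epsilon^{-\nu/(\nu-1)}$, and Theorem 3.4 gives the matching upper bound. ∎

A closed convex set without a ray is compact, so by (3.3) no single such set forces the rate $\epsilon^{-\nu/(\nu-1)}$ as $\epsilon\to0$. A slow growth of the dimension is enough to change this. For the unit ball, volume comparison gives $m^{-1/n}\le e_m\le3m^{-1/n}$. The ball therefore forces this rate exactly when $n=\Omega(\log(1/\epsilon))$.

For other norms we use Schütt's theorem [12]. Let $\sigma\in[1,2]$, $m\ge2$ and $j=\log_2m$. Up to factors independent of $m$ and $n$, the Euclidean covering radii of $\{x\in\mathbb R^n:\|x\|_\sigma\le1\}$ are

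$$e_m\asymp\min\Big[1,\frac{\log(1+n/j)}j\Big]^{\frac1\sigma-\frac12}\quad(j\le n),\qquad e_m\asymp2^{-j/n}n^{\frac12-\frac1\sigma}\quad(j\ge n).\tag{5.2}$$

Requiring feasible centres makes no difference, since centres can be projected on a convex set.

**Corollary 5.3.** *Fix $\sigma\in[1,2]$, and let $n\ge k:=\log(1/\epsilon)$. On the unit ball of $\|\cdot\|_\sigma$ in $\mathbb R^n$, uniformly in $n$,*

$$\mathcal N_q(\epsilon)=\Theta\bigg(\epsilon^{-\frac\nu{\nu-1}}\min\Big[1,\frac{\log(1+n/k)}k\Big]^{\nu\left(\frac1\sigma-\frac12\right)}\bigg).$$

*The formula with $\sigma=1$ also holds on the simplex $\{x\ge0:\sum_ix_i\le1\}$.*

**Proof.** Let $E=\min[1,\log(1+n/k)/k]^{1/\sigma-1/2}$, so that $E\le1$ and $E=\Omega(k^{-1/2})$. By (5.2), $e_m\asymp E$ whenever $\log m\asymp k$, and this remains true for $n\ge k/3$.

The simplex obeys the same estimate with $\sigma=1$. Indeed, it is contained in the unit $\|\cdot\|_1$-ball, and the $\sqrt2$-Lipschitz map $x\mapsto(x_1-x_2,x_3-x_4,\dots)$ sends it onto the unit $\|\cdot\|_1$-ball of $\mathbb R^{\lfloor n/2\rfloor}$.

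Taking $m=\lceil1/\epsilon\rceil$ in (2.4) gives $U(\epsilon)=O(E^\nu A(\epsilon))$. Conversely, each $m$ either exceeds $A(\epsilon)$ or satisfies $e_m\ge e_{\lceil A(\epsilon)\rceil}=\Omega(E)$. Hence $U(\epsilon)\asymp E^\nu A(\epsilon)$ and $\log U(\epsilon)\asymp k$. Condition (5.1) then holds with a constant $\theta$, and Theorem 5.1 applies. ∎

For example, take Lipschitz Hessians and a simplex of dimension $\lceil\log(1/\epsilon)\rceil$. The complexity for $q=1$ and for $q=2$ is then $\Theta\big((\epsilon\log(1/\epsilon))^{-3/2}\big)$, whereas (1.1) gives $O(\epsilon^{-3/2})$ and $O(\epsilon^{-3})$.

## 6 Summary and open questions

We have replaced the bound (1.1) by one that is independent of the optimality order and depends on the feasible set through its covering radii. On convex sets satisfying (5.1), no deterministic or randomized algorithm improves on it by more than a constant factor, for optimality radii up to (2.7). The constants in the lower bound are very large, and we have not tried to reduce them.

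Three questions remain. The first is whether radii larger than (2.7) can make the problem easier. We have excluded this only for $q=1$ on the ball. The second is to find the complexity when (5.1) fails, where the results of [11] show that a different formula is needed. The third concerns nonconvex sets, for which covering radii alone cannot be decisive, because every isolated feasible point satisfies (2.3) for small $\delta$.

## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11:403–413, 1983.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163:359–368, 2017.

[3] S. Bubeck and D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. arXiv:1710.11606.

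[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. arXiv:1811.07057.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. arXiv:1811.01220.

[7] C. Cartis, N. I. M. Gould and Ph. L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802.

[8] F. E. Curtis, D. P. Robinson, C. W. Royer and S. J. Wright. Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization. *SIAM J. Optim.* 31:518–544, 2021.

[9] I. Ekeland. On the variational principle. *J. Math. Anal. Appl.* 47:324–353, 1974.

[10] H. Hamaguchi, N. Marumo and A. Takeda. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

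[11] W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[12] C. Schütt. Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory* 40:121–128, 1984.

[13] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* 3:60–80, 1993.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1:514–517, 1935.

[15] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29, 2016.

[16] H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[17] H. Zhou, M. Sugiyama and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.

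[18] Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle, arXiv:2612.44190, and its randomized counterpart, arXiv:2612.46252.

## Appendix A: Proofs of two lemmas of Section 4

**Proof of Lemma 4.1.** Choose $z_0,\dots,z_b\in Z$ in turn, each at distance at least $\theta h/4$ from the affine hull of its predecessors. If this were impossible, all of $Z$ would lie within $\theta h/4$ of an affine subspace of dimension less than $b$. The projections of $Z$ on this subspace would have mutual distances in $[\theta h/2,h]$. Comparing volumes would then give $M\le(1+4/\theta)^b$, contrary to our assumption.

The simplex with vertices $z_0,\dots,z_b$ has $b$-dimensional volume $V\ge(\theta h/4)^b/b!$. By Hadamard's inequality, its $b+1$ facets have total volume $S\le(b+1)h^{b-1}/(b-1)!$. Its inradius $bV/S$ is therefore at least $\ell_0$. We take $a_0$ to be its incentre, and $v_1,\dots,v_b$ to be an orthonormal basis of the span of the vectors $z_i-z_0$. ∎

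**Proof of Lemma 4.3.** It suffices to bound derivatives along lines traversed at unit speed. On such a line, both $\|x-a\|$ and $\sqrt{\ell_t^2+\|x-a\|^2}$ have the form $R(r)=\sqrt{r_1^2+(r-r_2)^2}$. By homogeneity, $|R^{(j)}|\le C_jR^{1-j}$ wherever $R>0$, with $C_j$ depending only on $j$. This handles the first term of (4.10).

Each derivative of $\psi$ of order at least one is bounded, and $\xi_{t,j}$ is affine with a gradient of norm $1/(\lambda\ell_t)$. This handles the second term.

By (4.8), $\psi(\omega_t)$ and $W_t$ vanish within distance $\mu\ell_t/2$ of $a_{t-1}$ and of $a_t$. Elsewhere $\omega_t$ is $C^\infty$, with $\|\nabla^j\omega_t\|\le C\ell_t^{-j}$ by the bound on $R$. The chain rule gives the remaining estimates, with constants independent of $n$. ∎
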